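\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\divv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\Err}{Err}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\tol}{\mathrm{tol}}
\newcommand{\dirac}{\boldsymbol\delta}

\title{Real-Time Approximate Cloaking for Maxwell's Equations with Small Sensors and Antennas: A Sharp Travel-Time Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when finitely many small sensors and antennas, joined by links with prescribed latencies, can hide unknown electromagnetic sources in real time. The devices lie in a homogeneous gap between a smooth protected set and the exterior of a convex domain. The known background is nowhere faster than the gap, and the latencies obey a triangle inequality. The task is to cancel the exterior radiation of all sources with one time derivative in $L^2$ without disturbing the protected set, to any prescribed accuracy in an exponentially weighted $L^2$ norm. We prove that this is possible if and only if, for every ray leaving the protected set, some route through a sensor, a link and an antenna arrives no later than the ray. Under a second condition of the same form, one controller also hides unknown rough anisotropic objects, with given bounds, from unknown incident waves. When the conditions hold strictly, accuracy $\tol$ costs at most $e^{C/\tol}$, and this order is optimal if some ray misses the antennas. In free space, with links $c_*$ times faster than the waves, the least number of small antennas equals the number of open caps of angular radius $\arccos(1/c_*)$ needed to cover the sphere.
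\end{abstract}

\section{Introduction}

An active cloak hides a source by radiating the opposite field. Antil, Owusu-Agyemang, Khandelwal, Adriazola and Ridzal \cite{Antil} pose this task as an optimal control problem for the time-dependent Maxwell system, with a charge-conserving control current $\curl z$. In their computations a few small antennas suppress the exterior field almost completely. Their analysis does not say which sources can be cloaked, and their control is computed from the whole history of the source, including its future. A device in operation has neither that history nor a description of the source. It has only the past readings of its sensors.

In this paper we characterize the configurations for which these readings suffice. We consider
\begin{equation}\label{eq:state}
\left\{
\begin{aligned}
&\varepsilon\partial_tE-\curl H+\sigma E=J_e+\curl z&&\text{in }\Omega,\\
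&\mu\partial_tH+\curl E=J_m&&\text{in }\Omega,\\
&E\times\nu=0&&\text{on }\partial\Omega,
\end{aligned}\right.
\end{equation}
with all quantities zero for $t<0$. The protected set $S$ lies inside a convex domain $D$, and observers occupy $O=\Omega\setminus\overline D$. The gap $A=D\setminus S$ is filled with a homogeneous host of wave speed one. It contains sensors $\Sigma_j$ and antennas $K_k$, which may be arbitrarily small. A reading taken in $\Sigma_j$ becomes available in $K_k$ after a latency $\ell_{jk}$. The source $F=(J_e,J_m)$ is unknown. Its part in $S$ is to be hidden, and its part in $O$ generates probing waves that should pass unchanged.

Let $d$ be the length of a shortest path avoiding the interior of $S$. The fastest route from $x$ to $y$ through the devices takes the time
\begin{equation}\label{eq:rho}
\rho(x,y):=\min_{j,k}\big\{d(x,\Sigma_j)+\ell_{jk}+d(K_k,y)\big\}.
\end{equation}
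We compare this route with straight rays:
\begin{align}
\rho(x,y)&\le|x-y|&&\text{for all }x\in\partial S,\ y\in\partial D\text{ with }[x,y]\cap S=\{x\},\tag{C1}\label{C1}\\
\rho(x,y)&\le|x-y|&&\text{for all }x,y\in\partial D\text{ with }[x,y]\cap S\ne\emptyset.\tag{C2}\label{C2}
\end{align}

\paragraph{Main contributions.}
All results are proved under Assumption~\ref{ass:data}. Cloaking is approximate, and it includes the requirement that the antennas leave $S$ undisturbed (Definition~\ref{def:cloak}). Measurements are exact, and we do not limit the amplitude or the spatial resolution of a device.

First, unknown sources in $S$ can be cloaked in real time if and only if \eqref{C1} holds. If the background in $S$ is the host, they can be cloaked in the presence of unknown probing waves if and only if \eqref{C1} and \eqref{C2} hold (Theorem~\ref{thm:main}). Our controller is linear, time invariant and explicit. When the criterion fails, a single source defeats every controller, including nonlinear ones. Thus travel time is the only obstruction, even when most rays meet neither a sensor nor an antenna.

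Second, under \eqref{C1} and \eqref{C2} one controller hides all objects in $S$ whose material tensors satisfy given $L^\infty$ and ellipticity bounds (Theorem~\ref{thm:object}).

Third, if the criterion holds strictly, accuracy $\tol$ for sources with $m$ time derivatives costs at most $\exp(C\,\tol^{-1/m})$. If some ray through the host from $S$ to $O$ misses the antennas, this order cannot be improved, even when the source is known in advance (Theorem~\ref{thm:cost}).

Fourth, for the open-loop problem of \cite{Antil} with the host filling a neighborhood of $\overline D$, we identify exactly the sources whose optimal value tends to zero with the regularization parameters (Theorem~\ref{thm:open}).

Fifth, in free space, for links of speed $c_*\ge1$ and a processing time larger than the diameter of a device, we find the least number of antennas. It is the covering number of the sphere at the Cherenkov angle $\arccos(1/c_*)$. One sensor and four antennas suffice exactly when $c_*>3$, and no finite number suffices when $c_*=1$ (Theorem~\ref{thm:caps}).

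\paragraph{Relation to prior work.}
Cancellation by closed surfaces of sensors and sources is classical in active sound control \cite{FW}. Miller \cite{Miller} used it to design a causal cloak and discussed the limits that signal speed imposes, and real-time acoustic cloaking is demonstrated in \cite{Becker}. A closed-surface controller of this kind is the starting point of our construction. Guevara Vasquez, Milton and Onofrei \cite{GMO} showed that a few devices can replace the closed surface. With Seppecher they obtained a cloak with four devices for the three-dimensional Helmholtz equation \cite{GMOS}. These cloaks are designed one frequency at a time and, as \cite{GMO} points out, need the incoming pulse in advance. That an advance in travel time is necessary is a familiar rule in noise control. It need not be sufficient for a fixed finite set of channels \cite{Friot}. We know of no earlier necessary and sufficient condition for real-time cloaking by devices that do not enclose the protected set.

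Open-loop approximation of waves in optimal time is usually obtained by duality from Tataru's theorem \cite{Tataru}. Griesmaier and Senapati \cite{GS} localize Maxwell fields in this way. The exponential cost of approximately controlling a final state is due to Lebeau \cite{Lebeau} and Laurent and L\'eautaud \cite{LL}. We need convolution kernels with sharp time support, and we construct them directly. The construction combines Runge's pole pushing, the multipole re-expansion used in \cite{GMOS}, time-dependent multipoles \cite{HD}, and the idea from \cite{LL} of iterating exponentially accurate low-frequency estimates. To close the loop we subtract the antennas' own field from the measurements, as in internal model control. The triangle inequality that permits this is taken from decentralized control \cite{RCL}.

\paragraph{Organization.}
Section~\ref{sec:background} fixes the setting. Section~\ref{sec:transfer} shows how to move a current or a measurement along a path. Section~\ref{sec:realtime} proves the criterion and treats objects and cost. Section~\ref{sec:open} concerns the open-loop problem, and Section~\ref{sec:example} counts antennas. Three standard tools are proved in Appendix~\ref{app}.

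\section{Background and preliminaries}\label{sec:background}

The \emph{host} is the medium $(\varepsilon,\mu,\sigma)=(I,I,0)$, and $\dist$ denotes Euclidean distance.

\begin{assumption}\label{ass:data}
The geometry, the background medium and the devices satisfy the following.
\begin{itemize}
\item $\Omega$ is $\R^3$ or a bounded Lipschitz domain, and $D$ is bounded, open and convex with $\overline D\subset\Omega$. The set $S\subset D$ is the closure of a nonempty smooth open set, and $\R^3\setminus S$ is connected.
\item The tensors $\varepsilon,\mu,\sigma\in L^\infty(\Omega;\R^{3\times3})$ are symmetric, with $\varepsilon,\mu\ge I$ and $\sigma\ge0$. The host fills a neighborhood of $\overline A$.
\item The finitely many sets $\Sigma_j$ and $K_k$ are nonempty and open, with closures in $A$. The latencies are positive, and for all indices
\begin{equation}\label{eq:tri}
\ell_{jk}\le\ell_{jk'}+\dist(K_{k'},\Sigma_{j'})+\ell_{j'k}.
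\end{equation}
\end{itemize}
\end{assumption}

Inequality \eqref{eq:tri} says that relaying a message through the medium is no faster than the direct link. It holds, for instance, when all latencies are equal.

\paragraph{Signals and solution operators.}
Fix any $\gamma>0$. A hat denotes the Laplace transform in time at $s=\gamma+i\omega$. The space $\HH^m$ consists of the signals with
\[
\|F\|_m^2:=\frac1{2\pi}\int_\R|s|^{2m}\|\widehat F(s)\|_{L^2(\Omega)}^2\,d\omega<\infty .
\]
Thus $\|F\|_0^2=\int_\R e^{-2\gamma t}\|F(t)\|_{L^2(\Omega)}^2dt$. We write $\|\cdot\|_S$ and $\|\cdot\|_O$ for this norm with $\Omega$ replaced by $S$ or $O$.

For $U=(E,H)$ put
\[
MU:=(-\curl H,\curl E),\qquad PU:=(\varepsilon\partial_tE+\sigma E,\ \mu\partial_tH)+MU .
\]
For an open set $X\subset\Omega$, the operator $M$ is skew-adjoint on $H_0(\curl;X)\times H(\curl;X)$. Hence $P$ has a causal inverse $G_X$ on $X$, with $\|\widehat G_X(s)\|\le1/\operatorname{Re}s$. We set
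\[
G:=G_\Omega,\qquad G':=G_{\Omega\setminus S}.
\]
For a scalar cutoff $\zeta(x)$, the commutator $[P,\zeta]U=(-\nabla\zeta\times H,\nabla\zeta\times E)$ is a multiplication operator.

A time-invariant linear operator \emph{has delay} $\tau\in\R$ if its output vanishes for $t<\tau$ whenever its input vanishes for $t<0$. Delays add under composition. By Lemma~\ref{lem:speed}, for any sets $B,B'$,
\begin{equation}\label{eq:delays}
1_{B'}G1_B\text{ has delay }\dist(B,B'),\qquad 1_{B'}G'1_B\text{ has delay }d(B,B').
\end{equation}
Here $d$ is the geodesic distance in $\R^3\setminus\intr S$. Since $S$ is smooth and $D$ is convex, $d(x,y)\le C|x-y|$, and for $x,y\in A$ it is the infimum of the lengths of polygonal paths in $A$. The function $\rho$ is $1$-Lipschitz for $d$ in each variable.

\begin{definition}[Controller]\label{def:controller}
A controller maps records $U_j\in L^2_{\rm loc}(\R;L^2(\Sigma_j)^6)$ to controls $z_k\in L^2_{\rm loc}(\R;H_0(\curl;K_k))$, all vanishing for $t<0$. It maps zero to zero, and for every $t$ the restriction of $z_k$ to $(-\infty,t)$ depends only on the restrictions of the $U_j$ to $(-\infty,t-\ell_{jk})$. It need not be linear, continuous or time invariant.
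\end{definition}

A \emph{source} is a signal $F=F_S+F_O\in\HH^0$ that vanishes for $t<0$, where $F_S$ vanishes outside $S$ and $F_O$ outside $O$. It is \emph{interior} if $F_O=0$. The closed loop is
\[
PU=F+(\curl z,0),\qquad z=\sum_kz_k,\qquad U_j=U|_{\Sigma_j}.
\]
It has a unique solution, obtained in time steps of length $\min\ell_{jk}$. We write $v:=G(\curl z,0)=U-GF$ for the field of the antennas.

\begin{definition}[Real-time cloaking]\label{def:cloak}
The cloaking error is
\[
\Err(F):=\|U-GF_O\|_O+\|U-GF\|_S=\|v+GF_S\|_O+\|v\|_S .
\]
\emph{Source cloaking} is possible if for every $\tol>0$ some controller achieves $\Err(F)\le\tol\,\|F\|_1$ for all interior sources $F\in\HH^1$. \emph{Full cloaking} is possible if the same holds for all sources $F\in\HH^1$.
\end{definition}

\section{Moving currents and measurements along a path}\label{sec:transfer}

Let $\Box=\partial_t^2-\Delta$, and let $\dirac$ be the Dirac mass at the origin of $\R\times\R^3$. We show that a point source can be moved along a path of length $L$ if it is started earlier by little more than $L$. All kernels below are real.

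\subsection{A single step}

\begin{lemma}[Multipole step with exact time advance]\label{lem:step}
Let $b\in\R^3$, $h=|b|$ and $0<\delta\le h$. For every integer $N\ge1$ there are compactly supported distributions with
\[
\dirac=a_N+\Box w_N+r_N,
\]
such that $\supp a_N\subset\{t\ge-h,\ |x-b|\le\delta\}$, while $w_N$ and $r_N$ are supported in $\{|x-b|\le4h\}$. Moreover, for $i\ge0$ and with constants independent of $N$ and $\omega$,
\begin{equation}\label{eq:step}
\|\nabla^i\widehat a_N(s)\|_{L^1}\le C_i|s|^{i+1}e^{CN},\qquad
\|\widehat r_N(s)\|_{L^1}\le C|s|\min\big\{1,\ e^{6h|s|}(3/4)^N\big\}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1 (Truncated expansion).}
Let $\mathcal E$ be the retarded fundamental solution of $\Box$, so that $\widehat{\mathcal E}=e^{-s|x|}/(4\pi|x|)$. Put $R=|x-b|$, and let $\xi$ be the cosine of the angle between $x-b$ and $-b$. Then $|x|^2=R^2+h^2-2Rh\xi$. With $\mathsf P_l$ the Legendre polynomials, define for $R>0$
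\[
V_N(t,x):=\frac{1_{\{|t-R|\le h\}}}{8\pi Rh}\sum_{l=0}^N(2l+1)\,\mathsf P_l\Big(\frac{R^2+h^2-t^2}{2Rh}\Big)\mathsf P_l(\xi).
\]
For $R>h$, the substitution $t=|x|$ gives
\[
\frac12\int_{-1}^1\widehat{\mathcal E}\,\mathsf P_l(\xi)\,d\xi=\frac1{8\pi Rh}\int_{R-h}^{R+h}e^{-st}\,\mathsf P_l\Big(\frac{R^2+h^2-t^2}{2Rh}\Big)dt .
\]
Thus $\widehat V_N=\Pi_N\widehat{\mathcal E}$ for $R>h$, where $\Pi_N$ projects onto spherical harmonics about $b$ of degree at most $N$. Since $\Pi_N$ commutes with $\Delta$, we have $(s^2-\Delta)\widehat V_N=0$ for $R>h$. Writing $t=R+t'$ with $|t'|\le h$ shows that $\widehat V_N$ is real analytic in $x\ne b$. Therefore $\Box V_N=0$ for all $x\neq b$.

\emph{Step 2 (Cutoffs).}
Let $\zeta_1$ vanish for $R\le\delta/2$ and equal one for $R\ge\delta$. Let $\zeta_2$ equal one for $R\le3h$ and vanish for $R\ge4h$. Set
\[
a_N:=[\Box,\zeta_1]V_N,\qquad w_N:=\zeta_2(\mathcal E-\zeta_1V_N),\qquad r_N:=-[\Box,\zeta_2](\mathcal E-V_N).
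\]
The identity and the support statements follow. The first bound in \eqref{eq:step} follows from the formula for $V_N$, the inequality $|\mathsf P_l(w)|\le(2|w|+1)^l$ for $w\in\mathbb C$, and Cauchy's estimates.

\emph{Step 3 (Remainder).}
On the shell $\mathcal S=\{3h<R<4h\}$ we have $\|\widehat r_N\|_{L^1}\le C\|(I-\Pi_N)\widehat{\mathcal E}\|_{H^1(\mathcal S)}$. The projection $\Pi_N$ is orthogonal in $H^1(\mathcal S)$, which gives the bound $C|s|$.

For complex $|\xi|\le3/2$ and $3h\le R\le4h$, the number $R^2+h^2-2Rh\xi$ has real part at least $h^2$ and modulus at most $29h^2$. So $\widehat{\mathcal E}$ and $\partial_R\widehat{\mathcal E}$ are holomorphic in $\xi$ on this disc and bounded by $C|s|e^{6h|s|}$. The Taylor polynomial of degree $N$ in $\xi$ therefore approximates $\widehat{\mathcal E}$ in $H^1(\mathcal S)$ within $C|s|e^{6h|s|}N(2/3)^N$. It lies in the range of $\Pi_N$, and the second bound follows.
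\end{proof}

\subsection{Polygonal paths}

When steps are concatenated, the error of each is multiplied by the exponentially large kernels of the earlier ones. We compensate with rapidly increasing orders and one time filter for each order.

\begin{proposition}[Transfer along paths]\label{prop:transfer}
Let $\delta>0$, and let finitely many nonconstant polygonal paths starting at $0$ be given. For each $\lambda\ge1$ there is one filter $\varphi\in C_c^\infty(-\delta,\delta)$ with
\begin{equation}\label{eq:filter}
|\widehat\varphi(s)|\le C,\qquad|1-\widehat\varphi(s)|\le C_m(|s|/\lambda)^m\quad(m>0),
\end{equation}
such that the following holds for each path $\Gamma$, with length $L$ and endpoint $b$. There are compactly supported distributions with
\[
\varphi*\dirac=\alpha+\Box w+r,\qquad\supp\alpha\subset\{t\ge-L-\delta,\ |x-b|\le\delta\},
\]
where $w$ and $r$ are supported in $\{\dist(x,\Gamma)\le\delta\}$, and for all $i,m\ge0$
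\begin{equation}\label{eq:transfer}
\|\nabla^i\widehat\alpha(s)\|_{L^1}\le C_{i,m}|s|^{-m}e^{C\lambda},\qquad\|\widehat r(s)\|_{L^1}\le C_m|s|^{-m}e^{-c\lambda}.
\end{equation}
Here $\varphi*$ is convolution in time, and the positive constants do not depend on $\lambda$ or $\omega$.
\end{proposition}

\begin{proof}
Divide every path into the same number $n$ of segments of length at most $\delta/8$. Apply Lemma~\ref{lem:step} to the displacement vector of each segment, with a radius smaller than $\delta/(2n)$ and than all the segment lengths.

Let $\Lambda\ge2$ be chosen below. For the $l$-th segment take $\lambda_l=\Lambda^{l-1}\lambda$ and the order $N_l=\lceil C_1\lambda_l\rceil$, and call the resulting distributions $a^l,w^l,r^l$. By \eqref{eq:step} we can fix $C_1$, independently of $\Lambda$, so that
\[
\|\widehat{r^l}(s)\|_{L^1}\le C|s|e^{-\lambda_l}\qquad\text{for }|\omega|\le2\lambda_l .
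\]
Let $\varphi=\varphi_{\lambda_1}*\dots*\varphi_{\lambda_n}$, where the factors are given by Lemma~\ref{lem:filter} and supported in $(-\delta/n,\delta/n)$. Then $\widehat\varphi$ is bounded and equals $1+O(e^{-c\lambda})$ for $|\omega|\le\lambda/2$, which implies \eqref{eq:filter}.

Put $A^0=\dirac$ and $A^l=a^1*\dots*a^l$. Summing $A^{l-1}-A^l=A^{l-1}*(\Box w^l+r^l)$ over $l$ gives the decomposition, with
\[
\alpha=\varphi*A^n,\qquad w=\varphi*\sum_{l=1}^nA^{l-1}*w^l,\qquad r=\varphi*\sum_{l=1}^nA^{l-1}*r^l .
\]
Supports add under convolution, so they are as stated. The bound on $\alpha$ follows from \eqref{eq:step} and $|\widehat\varphi|\le C_m\lambda^m|s|^{-m}$.

To bound $r$, use the choice of $N_l$ for $|\omega|\le2\lambda_l$. For $|\omega|\ge2\lambda_l$, use $\|\widehat{r^l}\|_{L^1}\le C|s|$ and the decay of $\widehat\varphi_{\lambda_l}$. Together these give, for all $\omega$ and $m$,
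\[
|\widehat\varphi(s)|\,\|\widehat{r^l}(s)\|_{L^1}\le C_m|s|^{-m}e^{-c_1\lambda_l}.
\]
Since $\lambda_1+\dots+\lambda_{l-1}\le2\lambda_l/\Lambda$, convolution with $\widehat{A^{l-1}}$ has norm at most $C|s|^ne^{C_2\lambda_l/\Lambda}$ on $L^1$. Neither $c_1$ nor $C_2$ depends on $\Lambda$. Taking $\Lambda\ge2C_2/c_1$ proves \eqref{eq:transfer}.
\end{proof}

\subsection{Virtual sensors and antennas}

Let $\Gamma$ be a polygonal path of length $L$ from $x_0$ to $x_1$. Suppose that the host fills a neighborhood of the tube $\mathcal N=\{\dist(x,\Gamma)\le3\delta_0\}\subset\Omega$, and let $0<\delta\le\delta_0$. We mark by $+$ and $-$ the distributions of Proposition~\ref{prop:transfer} for the paths $\Gamma-x_0$ and $x_0-\Gamma$, respectively. They act componentwise on vector fields.

\begin{lemma}[Transfer for Maxwell's equations]\label{lem:virtual}
Let $B=B(x_0,\delta_0)$ and $B'=\overline{B(x_1,2\delta_0)}$.
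\begin{itemize}
\item[(a)] The map $u\mapsto1_B(\alpha^-*u)$ uses only $u|_{B'}$ and has delay $-L-\delta$. If $u\in\HH^0$ and $Pu=0$ in the interior of $\mathcal N$, then
\[
\alpha^-*u=\varphi*u-r^-*u\quad\text{in }B.
\]
\item[(b)] Let $g\in\HH^0$ vanish outside $B$. Write $\alpha^+*g=(Y_e,Y_m)$ and set
\[
z=\mathcal Zg:=\partial_t^{-1}Y_m-\partial_t^{-2}\curl Y_e .
\]
Then $z$ is supported in $B'$, the map $\mathcal Z$ has delay $-L-\delta$, and $\|z\|_0+\|\curl z\|_0\le Ce^{C\lambda}\|g\|_0$. Moreover,
\[
G(\curl z,0)=G(\varphi*g-r^+*g)\quad\text{outside }\mathcal N.
\]
\end{itemize}
\end{lemma}

\begin{proof}
The supports, delays and bounds come from Proposition~\ref{prop:transfer}.

In (a), taking the divergence of $(s+M)\widehat u=0$ shows that both fields are divergence free in the tube. Hence $\Box u=0$ there, and $(\Box w^-)*u=0$ in $B$.

For (b), note that $GPV=V$ vanishes outside $\mathcal N$ whenever $V$ is supported in $\mathcal N$. A direct computation gives
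\[
\alpha^+*g-(\curl z,0)=P\big(\partial_t^{-1}Y_e,\ z\big).
\]
It remains to treat $\varphi*g-r^+*g-\alpha^+*g=\Box W$, where $W=w^+*g$. For almost every $s$, the distribution $\widehat W$ is supported in $\mathcal N$ and $(s^2-\Delta)\widehat W\in L^2$. So $\widehat W\in H^2$. Since $M^2=\Delta-\nabla\divv$ and $M\nabla=0$,
\[
(s^2-\Delta)\widehat W=(s+M)\big(s-M-s^{-1}\nabla\divv\big)\widehat W .
\]
Thus $\Box W$ also has the form $PV$ with $V$ supported in $\mathcal N$.
\end{proof}

\section{Real-time cloaking}\label{sec:realtime}

\subsection{Construction of the controller}

\begin{proposition}[Controller]\label{prop:controller}
Let $\tau\ge0$, and suppose that \eqref{C1} holds with strict inequality when $\rho$ is replaced by $\rho-\tau$. For each $\lambda\ge1$ there is a linear time-invariant controller such that, for all interior sources,
\begin{equation}\label{eq:closed}
\|z\|_0+\|\curl z\|_0\le Ce^{C\lambda}\|F\|_0,\qquad
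\widehat v=-e^{-s\tau}\widehat\varphi^{\,2}\,1_O\widehat{GF_S}+\widehat{\mathcal R}\widehat F\quad\text{in }S\cup O.
\end{equation}
Here $\varphi$ satisfies \eqref{eq:filter}, and $\|\widehat{\mathcal R}(s)\|_{L^2\to L^2}\le C_m|s|^{-m}e^{-c\lambda}$ for all $m\ge0$. If \eqref{C2} also holds strictly for $\rho-\tau$, the controller can be chosen so that \eqref{eq:closed} holds for all sources. The constants may depend on $\tau$ but not on $\lambda$.
\end{proposition}

\begin{proof}
We prove the second statement. For the first, omit \eqref{eq:margin2}, the operator $\mathcal T_2$ and its blocks.

\emph{Step 1 (A uniform margin).}
Put $d_S(x,y):=\min_{p\in S}(|x-p|+|p-y|)$. We claim that for some $\vartheta>0$
\begin{align}
\rho(x,y)-\tau+\vartheta&\le d(x,y)&&\text{on }\partial S\times\partial D,\label{eq:margin1}\\
\rho(x,y)-\tau+\vartheta&\le d_S(x,y)&&\text{on }\partial D\times\partial D.\label{eq:margin2}
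\end{align}
By compactness it suffices to prove strict inequalities with $\vartheta=0$.

For \eqref{eq:margin1}, let $p$ be the last point of $S$ on a shortest path from $x$ to $y$. The rest of the path is a segment to which \eqref{C1} applies. Hence
\[
\rho(x,y)-\tau\le d(x,p)+\rho(p,y)-\tau<d(x,p)+|p-y|=d(x,y).
\]
For \eqref{eq:margin2}, use \eqref{C2} if $[x,y]$ meets $S$. Otherwise let $p$ attain $d_S(x,y)$. The segments $[x,p]$ and $[p,y]$ meet $S$ only at $p$, because their other points give a smaller sum. So \eqref{C1} yields $\rho(x,y)-\tau\le|x-p|+\rho(p,y)-\tau<d_S(x,y)$.

\emph{Step 2 (A closed-surface controller).}
Let $\eta>0$ be small. Choose a smooth $\psi$ that vanishes near $S$ and equals one at distance at least $\eta$ from $S$. Choose a smooth $\theta$ that equals one near $\Omega\setminus D$ and vanishes at distance at least $\eta$ from that set. The collars $\supp\nabla\psi$ and $\supp\nabla\theta$ are disjoint compact subsets of $A$ that avoid the devices. The ideal current $Y:=-[P,\theta]GF_S$ produces the field
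\begin{equation}\label{eq:ideal}
GY=-\theta\,GF_S,
\end{equation}
which equals $-GF_S$ in $O$ and zero in $S$.

We express $Y$ through the values of $u:=GF$ on the collars. Both $\psi u$ and $\theta u$ vanish near $S$, so
\[
\psi u=G'(F_O+[P,\psi]u),\qquad \theta u=G(F_O+[P,\theta]u)=G'(F_O+[P,\theta]u).
\]
The second identity gives $(G'-G)F_O=(G-G')[P,\theta]u$ outside $S$. Where $\psi=1$, the first then gives
\[
GF_S=u-GF_O=G'[P,\psi]u+(G-G')[P,\theta]u .
\]
Hence $Y=\mathcal Tu$, with the bounded operators
\[
\mathcal T:=\mathcal T_1+\mathcal T_2,\qquad\mathcal T_1:=-[P,\theta]G'[P,\psi],\qquad\mathcal T_2:=-[P,\theta](G-G')[P,\theta].
\]
For interior sources $\mathcal T_2u=0$.

\emph{Step 3 (Blocks and their delays).}
Join each point $x$ of the collars to each device by a polygonal path in $A$, whose length exceeds the $d$-distance from $x$ to that device by at most $\eta$. Choose $\delta_x\le\eta$ so that the closed $3\delta_x$-tubes about these paths lie in $A$, and the $3\delta_x$-balls about their endpoints lie in the respective devices. By compactness, each collar is a finite disjoint union of measurable sets $Z_a\subset B(x_a,\delta_{x_a})$, with $x_a$ in that collar. Put
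\[
\mathcal T_{ba}:=1_{Z_b}\mathcal T1_{Z_a},\qquad Z_b\subset\supp\nabla\theta .
\]

If $Z_a\subset\supp\nabla\psi$, this block has delay $d(Z_a,Z_b)$ by \eqref{eq:delays}. Now let $Z_a\subset\supp\nabla\theta$, let $g$ vanish outside $[0,\infty)\times Z_a$, and put $V=(G-G')g$. Then $V$ vanishes for $t<\dist(x,Z_a)$, and $\psi V=G[P,\psi]V$. By Lemma~\ref{lem:speed}, $\psi V$ vanishes at $y$ for
\[
t<\inf\{\dist(x,Z_a)+|x-y|:\ \dist(x,S)\le\eta\}.
\]
So this block has delay $d_S(x_a,x_b)-4\eta$. In both cases, Step~1 and Lipschitz continuity show that
\begin{equation}\label{eq:block}
\mathcal T_{ba}\text{ has delay }\rho(x_a,x_b)-\tau+\vartheta-C_0\eta,
\end{equation}
with $C_0$ independent of $\eta$. Fix $\eta$ so that $(C_0+4)\eta\le\vartheta$.

\emph{Step 4 (Routing each block).}
Apply Proposition~\ref{prop:transfer} to all the paths attached to the points $x_a$, with $\delta=\min_a\delta_{x_a}$ and a common filter $\varphi$. Let $\alpha^-_{aj}$ and $\mathcal Z_{bk}$ be given by Lemma~\ref{lem:virtual} for the paths from $x_a$ to $\Sigma_j$ and from $x_b$ to $K_k$.

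For each pair $(a,b)$, choose $(j,k)$ attaining the minimum in $\rho(x_a,x_b)$. Given records $(u_j)$, set
\[
g_{ba}:=\mathcal T_{ba}(\alpha^-_{aj}*u_j),\qquad z_{ba}(t):=(\mathcal Z_{bk}g_{ba})(t-\tau),
\]
and assign $z_{ba}$ to the antenna $K_k$. Summing over $(a,b)$ defines an operator $Q$ from records to controls. By \eqref{eq:block}, the map $u_j\mapsto z_{ba}$ has delay
\[
\rho(x_a,x_b)+\vartheta-C_0\eta-\big(d(x_a,\Sigma_j)+2\eta\big)-\big(d(K_k,x_b)+2\eta\big)\ \ge\ \ell_{jk}.
\]
Thus $Q$ respects every latency.

\emph{Step 5 (The error).}
Apply $Q$ to the records of $u=GF$. Since $Pu=0$ in $A$, Lemma~\ref{lem:virtual}(a) gives
\[
g_{ba}=\mathcal T_{ba}(\varphi*u-r^-_{aj}*u).
\]
In particular $g_{ba}$ is bounded uniformly in $\lambda$, and Lemma~\ref{lem:virtual}(b) gives the bound on $z$. All tubes lie in $A$, so in $S\cup O$
\[
v(\cdot+\tau)=\sum_{a,b}G(\varphi*g_{ba}-r^+_{bk}*g_{ba}).
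\]
The terms without a factor $r^\pm$ add up to $\varphi*\varphi*G\mathcal Tu$. By \eqref{eq:ideal}, they give the main term of \eqref{eq:closed}. Every other term is the product of a factor $r^\pm$ with operators that are bounded uniformly in $\lambda$. The estimate of $\mathcal R$ follows from \eqref{eq:transfer}.

\emph{Step 6 (Closing the loop).}
The sensors record $U=u+v$ rather than $u$. Let $\mathcal G$ map $(z_k)$ to $(v|_{\Sigma_j})$, and define
\[
\mathcal K:=\sum_{i\ge0}(-Q\mathcal G)^iQ .
\]
The $i$-th term has delay $(i+1)\min\ell_{jk}$, so the sum is finite on bounded time intervals. By \eqref{eq:delays}, \eqref{eq:tri} and induction, its block from $\Sigma_j$ to $K_k$ also has delay $\ell_{jk}$. Hence $\mathcal K$ is a controller. Its output satisfies $z=Q\big((U_j)-\mathcal Gz\big)$. In the closed loop this reads $z=Q\big((u|_{\Sigma_j})\big)$, and Step~5 applies.
\end{proof}

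\begin{remark}[Finitely many channels]\rm
Suppose that the devices are balls. By \eqref{eq:transfer}, $\widehat Q(s)$ maps $H^{-1}(\Sigma_j)$ to $H^2\cap H_0^1(K_k)$ with norm at most $C_m|s|^{-m}e^{C\lambda}$. Composing it on both sides with finite-rank spectral projections of the Dirichlet Laplacian changes it arbitrarily little, as a map from $L^2$ to $H_0^1$, and preserves all delays. For each accuracy, finitely many scalar readings and a finite sum of separable controls therefore suffice.
\end{remark}

\subsection{Necessity and the criterion}

\begin{proposition}[Obstruction]\label{prop:obstruction}
Suppose that either (a) \eqref{C1} fails, or (b) \eqref{C2} fails and the host fills $S$. Then there are $c>0$ and a source $F\in\bigcap_m\HH^m$, interior in case (a), such that $\Err(F)\ge c$ for every controller. This error is already incurred on a fixed finite time interval.
\end{proposition}

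\begin{proof}
The source will imitate a perfect conductor inside $S$, so that the sensors receive nothing through $S$.

\emph{Step 1 (Geometry).}
For small $\eta>0$ put $S_\eta=\{x\in S:\dist(x,\partial S)\ge\eta\}$ and $X=\Omega\setminus S_\eta$. Define $d_\eta$ and $\rho_\eta$ as before, with $S_\eta$ in place of $S$. The nearest-point projection of $\R^3\setminus\intr S_\eta$ onto $\R^3\setminus\intr S$ increases lengths by a factor of at most $1+C\eta$. Hence $\liminf\rho_\eta(p,q)\ge\rho(x,y)$ as $\eta\to0$, $p\to x$ and $q\to y$.

Let $(x,y)$ violate the condition. In case (a), take $p\in\intr S$ and $q\in O$ within $\eta/4$ of $x$ and $y$. For small $\eta$, the segment $[p,q]$ has a neighborhood that is filled with the host and avoids $S_{\eta/2}$. In case (b), take $p,q\in O$ close to $x,y$ such that $[p,q]$ meets $\intr S$. Then $[p,q]$ has a neighborhood filled with the host, and $d_\eta(p,q)>|p-q|$ for small $\eta$. In both cases we can fix $p,q,\eta$ so that
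\[
\rho_\eta(p,q)>L:=|p-q| .
\]

\emph{Step 2 (The source).}
Let $\kappa>0$ be small, $T=L+2\kappa$ and $W=(0,T)\times B(q,\kappa)$. The free-space Green tensor with pole $(\kappa/2,p)$ is singular at $(L+\kappa/2,q)\in W$. So there is a smooth $F_0$, supported in $(0,\kappa)\times B(p,\kappa)$, whose free-space field $U_0$ is not identically zero in $W$.

In case (a), $G_XF_0=U_0$ in $W$. Indeed, let $\chi$ be a fixed cutoff, equal to one near $[p,q]$ and supported in the host part of $X$. Then $\chi U_0-G_XF_0=G_X[P,\chi]U_0$. On $\supp\nabla\chi$ we have $|p-x'|+|x'-q|\ge L+c'$ with $c'>0$. By Lemma~\ref{lem:speed} the difference vanishes in $W$ for small $\kappa$. In case (b) the same argument gives $GF_0=U_0$ in $W$, while $G_XF_0=0$ in $W$ because $d_\eta(p,q)>L$.

Let $\zeta$ vanish near $S_\eta$ and equal one outside $S_{\eta/2}$. Define
\[
F:=F_0+[P,\zeta]G_XF_0,\qquad\text{so that}\qquad GF=\zeta G_XF_0 .
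\]
In case (a), $F$ is interior and $GF_S=U_0$ in $W$. In case (b), $F_O=F_0$ and $GF_S=-U_0$ in $W$.

\emph{Step 3 (The antennas start late).}
By Lemma~\ref{lem:speed}, $GF$ vanishes in $\Sigma_j$ for $t<\tau_j:=d_\eta(p,\Sigma_j)-\kappa$. Put $t_k:=\min_j(\tau_j+\ell_{jk})$. For a given controller, let $T_k\in[0,\infty]$ be the infimum of the time support of $z_k$. We claim that $T_k\ge t_k$ for all $k$.

Otherwise choose a violating index $k$ with the smallest $T_k$. By Definition~\ref{def:controller}, some record $U_j$ starts no later than $T_k-\ell_{jk}<\tau_j$. This signal must come from an antenna, so by \eqref{eq:delays}
\[
T_k\ge T_{k'}+\dist(K_{k'},\Sigma_j)+\ell_{jk}
\]
for some $k'$. Then $T_{k'}<T_k$, and minimality gives $T_{k'}\ge\tau_{j'}+\ell_{j'k'}$ for some $j'$. By \eqref{eq:tri}, $T_k\ge\tau_{j'}+\ell_{j'k}\ge t_k$, a contradiction.

\emph{Step 4 (Their field arrives late).}
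We have
\[
\zeta v=G_X(\curl z,0)+G_X[P,\zeta]v .
\]
By Step~3 and Lemma~\ref{lem:speed}, the first term vanishes in $B(q,\kappa)$ for $t<\rho_\eta(p,q)-2\kappa$. For small $\kappa$ it therefore vanishes in $W$. The commutator is supported in $S$, so $\|v\|_{L^2(W)}\le C\|v\|_{L^2((0,T)\times S)}$. Consequently
\[
0<\|U_0\|_{L^2(W)}\le\|v+GF_S\|_{L^2((0,T)\times O)}+C\|v\|_{L^2((0,T)\times S)},
\]
where $U_0$, $T$ and $C$ do not depend on the controller.
\end{proof}

\begin{theorem}[Travel-time criterion]\label{thm:main}
Let Assumption~\ref{ass:data} hold.
\begin{itemize}
\item[(a)] Source cloaking is possible if and only if \eqref{C1} holds.
\item[(b)] Full cloaking is possible if \eqref{C1} and \eqref{C2} hold. If the host fills $S$, these conditions are also necessary.
\item[(c)] Suppose that the inequalities in \eqref{C1} are strict, and let $m>0$. For $0<\tol<1$ there is a linear time-invariant controller with
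\[
\Err(F)\le\tol\,\|F\|_m,\qquad\|z\|_0+\|\curl z\|_0\le\exp\big(C_m\tol^{-1/m}\big)\|F\|_0
\]
for all interior sources $F\in\HH^m$. If \eqref{C2} is strict as well, the same holds for all sources $F\in\HH^m$.
\end{itemize}
\end{theorem}

\begin{proof}
Necessity is Proposition~\ref{prop:obstruction}. If the conditions hold, Proposition~\ref{prop:controller} applies for every $\tau>0$. Since
\begin{equation}\label{eq:symbol}
|1-e^{-s\tau}\widehat\varphi^{\,2}|\le\tau|s|+C_\tau|s|/\lambda,
\end{equation}
we obtain $\Err(F)\le(\tau/\gamma+C'_\tau/\lambda)\|F\|_1$. Choosing first $\tau$ and then $\lambda$ proves sufficiency in (a) and (b). In (c) we may take $\tau=0$. Then \eqref{eq:filter} and \eqref{eq:closed} give $\Err(F)\le C_m\lambda^{-m}\|F\|_m$, and we take $\lambda$ proportional to $\tol^{-1/m}$.
\end{proof}

\begin{remark}\label{rem:quiet}\rm
Suppose that the term $\|v\|_S$ is dropped from the error. Applying \eqref{eq:delays} directly in Step~4 of Proposition~\ref{prop:obstruction} shows that \eqref{C1} is still necessary, with $d(K_k,y)$ replaced by $\dist(K_k,y)$ in \eqref{eq:rho}.
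\end{remark}

\subsection{Unknown objects}

An \emph{object with bound} $\Lambda\ge1$ consists of symmetric measurable tensors that agree with the background outside $S$ and satisfy
\[
\Lambda^{-1}I\le\widetilde\varepsilon,\widetilde\mu\le\Lambda I,\qquad0\le\widetilde\sigma\le\Lambda I\qquad\text{in }S.
\]
Let $\widetilde P$ and $\widetilde G$ be the corresponding operators. The object responds to the antennas and so creates a second feedback loop, which loses derivatives. We can close it because the antenna field in $S$ is both exponentially small and smooth in time.

\begin{theorem}[Invisibility of unknown objects]\label{thm:object}
Let Assumption~\ref{ass:data}, \eqref{C1} and \eqref{C2} hold. For all $\Lambda\ge1$ and $\tol>0$ there is one linear time-invariant controller with the following property. For every object with bound $\Lambda$ and every source $F\in\HH^1$, the closed-loop solution of $\widetilde PU=F+(\curl z,0)$ satisfies
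\[
\|U-GF_O\|_O+\|U-\widetilde GF\|_S\le\tol\,\|F\|_1 .
\]
\end{theorem}

\begin{proof}
Take the controller of Proposition~\ref{prop:controller} with $\tau>0$. The operator $\mathcal Y:=\widetilde P-P$ is supported in $S$. Uniformly over the objects, $\|\widehat{\mathcal Y}(s)\|\le C|s|$ and $\widetilde G$ has norm at most $\Lambda/\gamma$. The resolvent identity gives
\[
G(I-\mathcal Y\widetilde G)=\widetilde G,\qquad(I+\mathcal YG)(I-\mathcal Y\widetilde G)=I .
\]
By \eqref{eq:closed}, $\mathcal R_S:=1_S\mathcal R$ maps a source to $v|_S$, so it is causal. Hence
\[
\mathcal L:=(I-\mathcal Y\widetilde G)\mathcal Y\mathcal R_S
\]
is causal, and $\|\widehat{\mathcal L}(s)\|\le C|s|^{-1}e^{-c\lambda}\le\frac12$ for large $\lambda$. By a Neumann series,
\[
F':=(I+\mathcal L)^{-1}(I-\mathcal Y\widetilde G)F
\]
is a source with $F'_O=F_O$ and $\|\widehat{F'}(s)\|\le C|s|\|\widehat F(s)\|$.

Let $(U,z)$ be the closed-loop response to $F'$ without the object. In $S$ we have $U=GF'+\mathcal R_SF'$. Applying $I+\mathcal YG$ to $(I+\mathcal L)F'=(I-\mathcal Y\widetilde G)F$ therefore gives $F'+\mathcal YU=F$. Thus $(U,z)$ is the unique closed-loop response to $F$ with the object.

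Finally, $GF'=\widetilde GF-G\mathcal LF'$, and both $\mathcal LF'$ and $\mathcal RF'$ are $O(e^{-c\lambda}\|F\|_0)$ in $\HH^0$. Up to errors of this size, \eqref{eq:closed} shows that $U=\widetilde GF$ in $S$, and that in $O$
\[
\widehat U-\widehat{GF_O}=(1-e^{-s\tau}\widehat\varphi^{\,2})\big(\widehat{\widetilde GF}-\widehat{GF_O}\big).
\]
We conclude by \eqref{eq:symbol}, choosing first $\tau$ and then $\lambda$.
\end{proof}

\subsection{Optimality of the cost}

\begin{theorem}[Lower bound on the cost]\label{thm:cost}
Let Assumption~\ref{ass:data} hold and let $m>0$. Suppose that some segment $[p,q]$, with $p\in\intr S$ and $q\in O$, has a neighborhood that is filled with the host and meets no antenna. There is $c>0$ such that for every small $\tol>0$ there is an interior source $F\ne0$ in $\HH^m$ with the following property. Every control $z$ supported in the antennas, even one chosen with full knowledge of $F$, satisfies
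\[
\Err(F)\le\tol\,\|F\|_m\quad\Longrightarrow\quad\|\curl z\|_0\ge\exp\big(c\,\tol^{-1/m}\big)\|F\|_m .
\]
\end{theorem}

\begin{proof}
Consider the light ray through $(1,p)$ and $(1+|q-p|,q)$, and let $b=b_\omega$ be the beam of Lemma~\ref{lem:beam} along it. Choose $\zeta\in C_c^\infty((0,\infty)\times\Omega)$, supported in the host and away from the antennas. We require that $\zeta=1$ near the part of the ray with $1-\kappa\le t\le1+|q-p|$, and that $\supp\zeta$ contains only a slightly longer part of the ray. For small $\kappa$, a partition of unity splits the matrix function $[P,\zeta]$ as $B_p+B_q+B_\infty$, where
\[
\supp B_p\subset\{t<1-\kappa/2\}\times S,\qquad\supp B_q\subset\R\times O,
\]
and $\supp B_\infty$ avoids the ray.

Let $F=\chi b$, where $\chi\ge0$ is a test function equal to one near $(1,p)$ and supported in $\{t>1-\kappa/2,\ x\in S,\ \zeta=1\}$. With $\langle\cdot,\cdot\rangle$ the space-time $L^2$ product, Lemma~\ref{lem:beam} gives $\langle F,b\rangle\ge c_0>0$ and $\|F\|_m\le C\omega^m$.

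In the host $P$ is formally skew, so $\langle PV,\zeta b\rangle=-\langle V,[P,\zeta]b\rangle$ for any field $V$. Apply this to $U=GF+v$. The control vanishes on $\supp\zeta$, and $GF$ vanishes on $\supp B_p$ by causality. Hence
\[
c_0\le\langle F,b\rangle=-\langle v,B_pb\rangle-\langle U,B_qb\rangle-\langle U,B_\infty b\rangle
\le C\Err(F)+Ce^{-c\omega}\big(1+\|\curl z\|_0\big).
\]
Take $\omega=c_1\tol^{-1/m}$, with $c_1$ so small that $C\Err(F)\le c_0/2$. Then $1+\|\curl z\|_0\ge c'e^{c\omega}$, which proves the claim for small $\tol$.
\end{proof}

\section{The open-loop optimal control problem}\label{sec:open}

We now suppose that the source is known, as in \cite{Antil}, and impose no condition in $S$. Let $K=\bigcup_kK_k$ and $T>0$. For an interior source $F$ and $\alpha_1,\alpha_2>0$, consider
\begin{equation}\label{eq:ocp}
J_\alpha:=\min_z\ \frac12\int_0^T\Big(\|\varepsilon^{1/2}E\|_{L^2(O)}^2+\|\mu^{1/2}H\|_{L^2(O)}^2+\alpha_1\|z\|_{L^2(K)}^2+\alpha_2\|\curl z\|_{L^2(K)}^2\Big)dt,
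\end{equation}
where $z\in L^2(0,T;H(\curl;K))$ and $P(E,H)=F+(1_K\curl z,0)$. This is the problem of \cite{Antil} with zero targets and zero initial data.

\begin{theorem}[Cloakable sources]\label{thm:open}
Let Assumption~\ref{ass:data} hold, and let the host fill $S$. Then $J_\alpha\to0$ as $\alpha_1,\alpha_2\to0$ if and only if
\begin{equation}\label{eq:arrival}
GF=0\quad\text{on }\{(t,y):\ y\in O,\ t<\min(T,\dist(y,K))\}.
\end{equation}
\end{theorem}

\begin{proof}
The limit of $J_\alpha$ is the infimum of the tracking term. By Lemma~\ref{lem:speed}, no control affects the set in \eqref{eq:arrival}. This proves necessity.

Conversely, put $u=GF$ and $f(x)=\min(T,\dist(x,K))$. Take the cutoff $\theta$ of Proposition~\ref{prop:controller}, with a small collar width $\eta$. Join a point of $\supp\nabla\theta$ to a point of $O$ by a segment of length at most $2\eta$. Apply Lemma~\ref{lem:virtual}(a) on a thin tube about this segment and let $\lambda\to\infty$. Since $\varphi*u\to u$ and $r^-*u\to0$ in $\HH^0$, condition \eqref{eq:arrival} implies
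\[
u(t,x)=0\qquad\text{for }x\in\supp\nabla\theta,\quad t<f(x)-5\eta .
\]
Hence the current $Y:=-1_{\{t<T\}}[P,\theta]u(\cdot-10\eta)$ vanishes for $t<\dist(x,K)+5\eta$. Its field equals $-u(\cdot-10\eta)$ in $(0,T)\times O$.

Split the collar into pieces $Z_b$ as in Step~3 of Proposition~\ref{prop:controller}, now using straight segments in $D$ from $x_b$ to $K$ of length at most $\dist(x_b,K)+\eta$. These may cross $S$, which is filled with the host. By Lemma~\ref{lem:virtual}(b), the control $z=\sum_b\mathcal Z_b(1_{Z_b}Y)$ vanishes for $t<0$, and its field in $O$ tends to $GY$ as $\lambda\to\infty$. The infimum of the tracking term is therefore at most $C\|u-u(\cdot-10\eta)\|^2_{L^2((0,T)\times O)}$. Let $\eta\to0$.
\end{proof}

\begin{remark}\rm
Condition \eqref{eq:arrival} holds for every interior source if $\dist(y,K)\le\dist(y,S)$ on $\partial D$. This is the case when $S$ lies in the interior of the convex hull of $K$ and $D$ is a sufficiently large ball filled with the host. Antennas placed around the source, as in the three-dimensional example of \cite{Antil}, then need no head start.
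\end{remark}

\section{Example: the least number of antennas}\label{sec:example}

Let $\Omega=\R^3$ be filled with the host, and fix $S$. Let the sensors and antennas be balls of a fixed radius $r_0$, with centers $p_j$ and $q_k$. Suppose that
\begin{equation}\label{eq:links}
\ell_{jk}=\ell_0+|p_j-q_k|/c_*,\qquad c_*\ge1,\quad\ell_0>2r_0 .
\end{equation}
Then \eqref{eq:tri} holds, because $|q_{k'}-p_{j'}|/c_*\le\dist(K_{k'},\Sigma_{j'})+\ell_0$. For links that operate at the vacuum speed of light, $c_*$ is the refractive index of the host.

\begin{theorem}[Covering at the Cherenkov angle]\label{thm:caps}
In this setting the following are equivalent.
\begin{itemize}
\item[(i)] Source cloaking is possible for some $D$ and some placement of $n$ antennas and finitely many sensors.
\item[(ii)] Full cloaking is possible for some $D$ and some placement of $n$ antennas and one sensor.
\item[(iii)] The unit sphere can be covered by $n$ open caps of angular radius $\arccos(1/c_*)$.
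\end{itemize}
\end{theorem}

\begin{proof}
Clearly (ii) implies (i).

Assume (i), and fix $x_0\in S$ and a unit vector $\xi$. On the ray from $x_0$ in direction $\xi$, let $x$ be the last point of $S$ and let $y$ be the point of $\partial D$. By Theorem~\ref{thm:main}(a), there are $j,k$ with
\begin{align*}
\xi\cdot(y-x_0)\ge|x_0-x|+\rho(x,y)&\ge|x_0-p_j|+\frac{|p_j-q_k|}{c_*}+|q_k-y|+\ell_0-2r_0\\
&>\frac{|q_k-x_0|}{c_*}+\xi\cdot(y-q_k).
\end{align*}
Thus $\xi\cdot(q_k-x_0)>|q_k-x_0|/c_*$. The caps about the directions of the vectors $q_k-x_0$ cover the sphere, which is (iii).

Assume (iii), with cap centers $\xi_k$. By compactness there is $\beta>0$ with $\max_k\xi\cdot\xi_k\ge1/c_*+\beta$ for all unit vectors $\xi$. Fix one sensor outside $S$. For large $L$, put $q_k=L\xi_k$, $R=L^2$ and $D=B(0,R)$. We have $d(x,y)\le|x-y|+C$ and $|R\xi-L\xi_k|\le R-L\,\xi\cdot\xi_k+\frac12$. Hence
\[
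\min_k\big(\ell_{1k}+d(K_k,y)\big)\le R-\beta L+C\qquad\text{for }y\in\partial D,
\]
with $C$ independent of $L$. For the pairs in \eqref{C1} this gives $\rho\le R-\beta L+C$, while $|x-y|\ge R-C$. For the pairs in \eqref{C2} it gives $\rho\le2R-\beta L+C$, while $|x-y|\ge2R-C$. Both conditions hold strictly for large $L$, and Theorem~\ref{thm:main}(b) gives (ii).
\end{proof}

For $c_*=1$ the caps are empty, so no finite array works. For $c_*>1$, comparing areas and taking a maximal separated set show that the least $n$ is comparable to $c_*/(c_*-1)$. Condition (iii) says that the convex hull of $n$ unit vectors contains the closed ball $\overline{B(0,1/c_*)}$ in its interior. So $n\ge4$ always. The inradius of a tetrahedron is at most a third of its circumradius, with equality for the regular one, so four antennas suffice exactly when $c_*>3$.

By Remark~\ref{rem:quiet}, the lower bound on $n$ persists if the antennas are allowed to disturb $S$. In the configuration just constructed, the criterion is strict and some ray misses the antennas. Theorems~\ref{thm:main}(c), \ref{thm:object} and \ref{thm:cost} therefore all apply to it.

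\appendix
\counterwithin{lemma}{section}

\section{Auxiliary Results}\label{app}

\begin{lemma}[Finite speed of propagation]\label{lem:speed}
Let $X\subset\Omega$ be open. Let $f:X\to\R$ be bounded below and locally Lipschitz, with $|\nabla f|\le1$. If $F\in\HH^0$ vanishes for $t<f(x)$, then so does $U=G_XF$.
\end{lemma}

\begin{proof}
After a time shift and a truncation, we may assume that $f$ is bounded and nonnegative. Let $0<\kappa<1$ and $\operatorname{Re}s=a\ge\gamma$. The field $V=e^{a\kappa f}\widehat U$ satisfies
\[
\big(\widehat P(s)-a\kappa[P,f]\big)V=e^{a\kappa f}\widehat F .
\]
Since $\varepsilon,\mu\ge I$, $\sigma\geq0$ and $\|[P,f]\|\le1$, testing with $V$ gives $(1-\kappa)a\|V\|\le\|e^{a\kappa f}\widehat F\|$. By Plancherel's theorem,
\[
(1-\kappa)a\,\|e^{-a(t-\kappa f)}U\|_{L^2(\R\times X)}\le\|e^{-a(t-\kappa f)}F\|_{L^2(\R\times X)} .
\]
The right side stays bounded as $a\to\infty$, so $U=0$ for $t<\kappa f$. Let $\kappa\to1$.
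\end{proof}

\begin{lemma}[A short time filter]\label{lem:filter}
Let $\delta>0$. There are $c>0$ and functions $\varphi_\lambda\in C_c^\infty(-\delta,\delta)$, $\lambda\ge1$, such that $|\widehat\varphi_\lambda|\le C$ and, for every $m\ge0$,
\[
|1-\widehat\varphi_\lambda(s)|\le Ce^{-c\lambda}\quad(|\omega|\le\lambda/2),\qquad
|\widehat\varphi_\lambda(s)|\le C_m|s|^{-m}e^{-c\lambda}\quad(|\omega|\ge2\lambda).
\]
\end{lemma}

\begin{proof}
The function $k_\lambda(t)=e^{-\lambda t^2}\sin(\lambda t)/(\pi t)$ has the transform
\[
\widehat k_\lambda(s)=\frac1{\sqrt{4\pi\lambda}}\int_{-\lambda}^\lambda e^{(\gamma+i(\omega-\xi))^2/(4\lambda)}\,d\xi .
\]
The same expression with the integral over $\R$ equals one. Gaussian tail bounds give $|\widehat k_\lambda|\le C$ for all $\omega$, $|1-\widehat k_\lambda|\le Ce^{-\lambda/16}$ for $|\omega|\le\lambda/2$, and $|\widehat k_\lambda|\le Ce^{-|\omega|/8}$ for $|\omega|\ge2\lambda$.

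Set $\varphi_\lambda=\chi k_\lambda$, where $\chi\in C_c^\infty(-\delta,\delta)$ equals one for $|t|\le\delta/2$. The derivatives of $e^{-\gamma t}(1-\chi)k_\lambda$ up to order $m$ have $L^1$ norm at most $C_me^{-\lambda\delta^2/8}$. Hence $|\widehat\varphi_\lambda-\widehat k_\lambda|\le C_m|s|^{-m}e^{-\lambda\delta^2/8}$, and the claims follow.
\end{proof}

The last lemma is a constant-coefficient form of the Gaussian beam construction; see \cite{Ralston}.

\begin{lemma}[Beams with exponentially small tails]\label{lem:beam}
Fix a light ray in $\R\times\R^3$ and a test function $\chi\ge0$ that equals one near a point of the ray. For large $\omega$ there are smooth real solutions of $(\partial_t+M)b_\omega=0$ with
\[
\sup_t\|\partial_t^ib_\omega(t)\|_{L^2}\le C_i\omega^i\quad(i\geq0),\qquad\int\chi|b_\omega|^2\,dx\,dt\ge c_0>0 .
\]
On each compact set that avoids the ray, $|b_\omega|\le Ce^{-c\omega}$ for some $c>0$.
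\end{lemma}

\begin{proof}
After a translation the ray is $x=te$, with $|e|=1$. Let $e'\perp e$ be a unit vector. Let $\chi_0$ be a cutoff supported in $|\xi-e|<1/2$ and equal to one for $|\xi-e|\le1/4$. With $\xi^\circ=\xi/|\xi|$, the superposition of plane waves
\[
b=\omega^{9/4}\int e^{i\omega(\xi\cdot x-|\xi|t)-\omega|\xi-e|^2/2}\,\chi_0(\xi)\big(\xi^\circ\times e',\ \xi^\circ\times(\xi^\circ\times e')\big)\,d\xi
\]
solves the equation. Plancherel's theorem gives the derivative bounds, the lower bound $\|b(t)\|_{L^2}\ge c$, and $\||x-te|\,b(t)\|_{L^2}=O(\omega^{-1/2})$ for bounded $t$. Hence $\int\chi|b|^2\ge2c_0$ for large $\omega$. We let $b_\omega$ be whichever of the real and imaginary parts contributes more to this integral.

Now let $(t,x)$ range over a compact set off the ray, and put $\mathbf n=(x-te)/|x-te|$. Take the cube of half side $1/8$ about $e$ with one axis along $\mathbf n$. The integral outside this cube is $O(e^{-c\omega})$. Inside it the integrand is analytic, and we shift the contour to $\xi+i\kappa\mathbf n$. The real part of the exponent, divided by $\omega$, is then at most
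\[
-\kappa|x-te|+C\kappa|\xi-e|-\tfrac12|\xi-e|^2+C\kappa^2\le-\kappa|x-te|-\tfrac14|\xi-e|^2+C'\kappa^2 .
\]
For a small fixed $\kappa$, this is bounded above by a negative constant, both on the shifted cube and on the connecting faces.
\end{proof}

\end{document}
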